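\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,bbm,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbbm{R}}
\newcommand{\Z}{\mathbbm{Z}}
\newcommand{\p}{\mathbbm{P}}
\newcommand{\E}{\mathbbm{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\1}[1]{\,\mathbbm{1}\{#1\}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{A Strong Law for Local Averages of $\alpha$-mixing Time Series without Mixing Rates and its Applications to Dynamic Kernel Forecasts}
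\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a strong law of large numbers for the average of $Y_k$ over those $k\le n$ for which $X_k$ falls into a shrinking ball around a sample point $X_t$, or around almost any fixed point. The stationary process $(X,Y)$ is only assumed to be $\alpha$-mixing, with no rate, and $Y$ is only assumed to be integrable. The small ball probabilities of $X$ must satisfy a weak form of regular variation, which holds for every density on $\R^p$ but excludes exponentially small balls. The expected number of observations in the ball must grow at a steady polynomial speed. Under these conditions the unmodified kernel regression estimator and its dynamic forecasts are strongly consistent, without continuity of the regression function and without conditions on joint densities. For densities on $\R^p$ and bandwidths with $h_n\downarrow0$ and $nh_n^p\uparrow\infty$, the growth condition is also necessary.
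\end{abstract}

\section{Introduction}\label{Introduction}

This article concerns the almost sure behavior of the local averages
\begin{align}\label{EqAverage}
A_n(x)\coloneqq\frac{1}{nF_x(h_n)}\sum_{k=1}^n Y_k\1{d(X_k,x)\le h_n}\quad\text{at the point } x=X_t,\quad t\in\Z \text{ fixed}.
\end{align}
Here $\{(X_k,Y_k):k\in\Z\}$ is stationary, $X_k$ takes values in a separable metric space $(S,d)$, $F_x(h)=\p(d(X_0,x)\le h)$ and $h_n\downarrow0$. We show that $A_n(X_t)\to\E[Y_t|X_t]$ $a.s.$ for \emph{every} $\alpha$-mixing process with $\E|Y_0|<\infty$, however slowly its mixing coefficients decay, provided that two conditions hold. They are called (S) and (H) in Section~\ref{Section_Definitions} and involve only the law of $X_0$ and the bandwidth. They are satisfied, for instance, if $X_0$ has any density on $\R^p$ and $h_n=n^{-\gamma}$ with $0<\gamma p<1$. The corresponding statement holds at almost every fixed $x$.

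Our starting point is \cite{krebs2018}, who derives a large deviation inequality for sums $\sum_k f(X_k,X_t)$. He uses it to obtain the strong consistency of the dynamic forecast $\hat\psi(X_t)$ in the functional kernel regression model of \cite{ferraty2007}. He assumes exponential $\beta$-mixing, which allows him to replace $X_t$ by an independent copy. He also assumes bounded bivariate densities and a Lipschitz regression function. We ask how much of this the forecast really needs.

For independent data, strong laws for \eqref{EqAverage} at almost every fixed point are given by \cite{devroye1981} and, under low moment assumptions, by \cite{kozek1998}. Kernel regression for $\alpha$-mixing data is studied by \cite{roussas1990}, \cite{irle1997}, \cite{ferraty2006} and \cite{walk2010}; recent contributions are \cite{schafgans2026} and \cite{matsuoka2026}. The closest to our result are the papers of Irle and Walk, which treat convergence almost everywhere. These works on $\alpha$-mixing data require a rate of decay, typically a polynomial one which is tied to the bandwidth. The reason is that the usual covariance inequality bounds the variance of $A_n(x)$, for bounded $Y$, by a multiple of $\sum_{k\le n}\alpha(k)/(nF_x(h_n)^2)$. This is useless if $F_x(h_n)$ decays polynomially and $\alpha(k)$ decays logarithmically.

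On the other hand, ergodicity alone is not enough. \cite{adams1998} show that no density estimator is consistent for all ergodic processes, and \cite{gyorfi1998} give negative results for forecasts. Positive results on kernel estimators for ergodic data, such as \cite{laib2010}, impose conditions on the conditional distributions given the past. Our theorem shows that, under (S) and (H), the qualitative mixing condition of \cite{rosenblatt1956} already suffices.

Compared with Theorem 4.1 of \cite{krebs2018}, we remove $\beta$-mixing, the mixing rate, the bivariate densities, the smoothness and all moments beyond the first. If $F_x(h)$ is of order $h^p$ and $h_n=n^{-\gamma}$, his bandwidth condition reads $\gamma p<1/2$ and ours reads $\gamma p<1$. His small ball assumption also admits the degenerate case $F_x(sh)/F_x(h)\to0$ for all $s<1$. We do not cover this case, and in particular we do not cover infinite-dimensional Gaussian laws with the norm distance.

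The proof has three parts. First, Grothendieck's theorem shows that past and future are almost uncorrelated at most time points. This yields a second moment bound for sums from which certain bad blocks of time are removed. Second, the removed observations have to be put back. It is not enough that they are rare, because they could accumulate in the ball for infinitely many $n$. We control them by a filling scheme in space and time, in which each observation is charged only a bounded number of times on average. Third, we pass from a fixed point to $X_t$ by averaging over shifts, so that no coupling is needed.

Several ingredients have predecessors. \cite{dehling1982} apply Grothendieck's inequality to $\alpha$-mixing variables, and \cite{viennet1997} uses a weighted covariance inequality under $\beta$-mixing. Our recursion over scales resembles that of \cite{ibragimov1975} for $\rho$-mixing sequences. Our unmarked time points are analogous to the splitting indices of \cite{marton1994}. Filling schemes go back to \cite{chacon1960}.

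Section~\ref{Section_Definitions} fixes the notation and the two conditions. Section~\ref{Section_StrongLaw} contains the inequalities and the strong law. Section~\ref{Section_Application} treats kernel forecasts and the necessity of the bandwidth condition. Two classical results are stated in the Appendix.

\section{Definitions and Notation}\label{Section_Definitions}

Let $Z_k=(X_k,Y_k)$, $k\in\Z$, be a strictly stationary process in $S\times\R$ with $\E|Y_0|<\infty$. We work on the sequence space and write $T$ for the shift. Let $\mu$ be the law of $X_0$ and $B(x,h)$ the closed ball, so that $F_x(h)=\mu(B(x,h))$. For $\mu$-almost every $x$ this is positive for all $h>0$. Let $\psi$ be a Borel version of $x\mapsto\E[Y_0|X_0=x]$.

\begin{definition}[$\alpha$-mixing]
For $\sigma$-algebras $\cF,\cG$ put $\alpha(\cF,\cG)\coloneqq\sup\{|\p(A\cap B)-\p(A)\p(B)|:A\in\cF,B\in\cG\}$. Put $\alpha(n)\coloneqq\alpha(\sigma(Z_k:k\le0),\sigma(Z_k:k\ge n))$. The process is $\alpha$-mixing if $\alpha(n)\to0$.
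\end{definition}

An $\alpha$-mixing process is ergodic. Moreover, $|\Cov(f,g)|\le4\alpha(\cF,\cG)\|f\|_\infty\|g\|_\infty$ for $f\in L^\infty(\cF)$ and $g\in L^\infty(\cG)$. We refer to \cite{bradley2005} for background and for the stronger notion of $\beta$-mixing. Our two conditions are as follows.
\begin{itemize}
\item[(S)] For $\mu$-almost every $x$,
$$\lim_{s\downarrow1}\,\limsup_{h\downarrow0}\frac{F_x(sh)}{F_x(h)}=1.$$
\item[(H)] The bandwidths are non-increasing, $h_n\to0$ and $\inf_n h_{2n}/h_n>0$. For $\mu$-almost every $x$ there is an integer $b\ge2$ such that
$$\liminf_{n\to\infty}\frac{bn\,F_x(h_{bn})}{n\,F_x(h_n)}>1.$$
\end{itemize}
Suppose that the limit $\tau_x(s)=\lim_{h\downarrow0}F_x(sh)/F_x(h)$ of \cite{ferraty2007} exists and is positive on $(0,1]$ for almost every $x$. It is multiplicative and monotone, so $\tau_x(s)=s^{p(x)}$, and (S) holds. Then (H) holds for $h_n=cn^{-\gamma}$, $\gamma>0$, whenever $\gamma p(x)<1$ almost everywhere. By Lebesgue's theorem this applies with $p(x)=p$ to every density on $\R^p$. It also applies to functional data with such polynomial small ball probabilities.

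Condition (S) implies that $\sup_{h>0}F_x(2h)/F_x(h)<\infty$ for almost every $x$. Also, replacing $b$ by a power of $b$ makes the lower limit in (H) as large as we like. Consequently, under (S),
\begin{align}\label{EqStable}
\text{(H) passes to every non-increasing $(h_n')$ with } 0<\inf_n h_n'/h_n\le\sup_n h_n'/h_n<\infty.
\end{align}
Constants $C$ may change from line to line. They never depend on the level $j$, the block $I$ or the net point $z$ which are introduced below.

\section{A strong law for local averages of \texorpdfstring{$\alpha$}{alpha}-mixing processes}\label{Section_StrongLaw}

The aim of this section is Theorem~\ref{StrongLaw}. We begin with a covariance inequality in which one pair of weights serves for all functions.

\begin{proposition}\label{Weights}
For $\sigma$-algebras $\cF,\cG$ there are non-negative $u\in L^1(\cF)$ and $v\in L^1(\cG)$, both with expectation at most $8\alpha(\cF,\cG)$, such that
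$$\Cov(f,g)^2\le\E[uf^2]\,\E[vg^2]\quad\text{for all }f\in L^\infty(\cF),\ g\in L^\infty(\cG).$$
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{Weights}]
Put $\alpha=\alpha(\cF,\cG)$. By Proposition~\ref{Grothendieck}(i) there are states $\varphi_1,\varphi_2$ with $\Cov(f,g)^2\le(8\alpha)^2\varphi_1(f^2)\varphi_2(g^2)$. Part (ii) provides $u',A_l$ for $\varphi_1$ and $v',B_l$ for $\varphi_2$. Hence
$$\Cov(f\mathbbm 1_{A_l},g\mathbbm 1_{B_l})^2\le(8\alpha)^2\,\E[u'f^2]\,\E[v'g^2].$$
Let $l\to\infty$ and take $u=8\alpha u'$ and $v=8\alpha v'$.
\end{proof}

From now on $Z$ is $\alpha$-mixing. Fix an integer $r\ge16$ and put $\delta=1/(4r)$ and $\theta=1/(8r)$. Let $W_k=W(Z_k)$ for a measurable function $W\ge0$ with $\E W_0\le\theta/8$. Choose $q$ with $16\alpha(q)/\delta\le\theta/8$, and choose $i_*$ with $r^{i_*}\ge2q$.

Proposition~\ref{Weights} gives stationary sequences $u_k=u_0\circ T^k$ and $v_k=v_0\circ T^k$ with expectations at most $8\alpha(q)$ such that
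\begin{align}\label{EqCov}
\Cov(f,g)^2\le\E[u_kf^2]\,\E[v_{k+q}g^2]
\end{align}
for bounded functions $f$ of $(Z_l:l\le k)$ and $g$ of $(Z_l:l\ge k+q)$. For a finite interval $J\subset\Z$ and $k\in J$ let
$$u_k^J\coloneqq\E[u_k\,|\,Z_l:l\in J,\ l\le k],\qquad v_k^J\coloneqq\E[v_k\,|\,Z_l:l\in J,\ l\ge k].$$
We choose versions which commute with the shift.

Call $k$ \emph{marked in} an interval $I$ if $\max(u_k^J,v_k^J)>\delta$ for some finite interval $J$ with $k\in J\subseteq I$. This event depends only on $(Z_l:l\in I)$ and increases with $I$. By Doob's maximal inequality, $k$ is marked in $\Z$ with probability at most $16\alpha(q)/\delta\le\theta/8$. Put
$$\chi(I)\coloneqq\sum_{k\in I}\big(W_k+\1{k\text{ is marked in }I}\big),\qquad \chi_k\coloneqq W_k+\1{k\text{ is marked in }\Z}.$$
Then $\chi(I)\le\sum_{k\in I}\chi_k$ and $\E\chi_0\le\theta/4$. Furthermore, $\sum_l\chi(J_l)\le\chi(I)$ for disjoint intervals $J_l\subseteq I$.

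A \emph{block of level} $j$ is an integer interval $(lr^j,(l+1)r^j]$ with $l\in\Z$. Its \emph{children} are the $r$ blocks of level $j-1$ which it contains. A block $I$ is \emph{bad} if $\chi(I)>\theta|I|$ and \emph{calm} if $\chi(I)\le\theta|I|/2$.

Let $R_k$ be the supremum of the lengths of the intervals $J\ni k$ with $\sum_{l\in J}\chi_l>\theta|J|$, where $\sup\emptyset=0$. The sequence $(R_k)$ is stationary, and $R_k<\infty$ $a.s.$ by the ergodic theorem. Every bad block which contains $k$ has length at most $R_k$. We write
$$\pi_i(I)\coloneqq|I|^{-1}\,\#\{k\in I:R_k>r^i\}.$$

A \emph{block variable of level} $i$ is a family $\xi=(\xi_J)$, indexed by the blocks of level $i$, where $\xi_J$ is a fixed bounded non-negative measurable function of $(Z_k:k\in J)$. We write $\E\xi$ and $\E\xi^2$ for its moments. A block $J\subseteq I$ is \emph{retained in} the block $I$ if there is no bad block $J'$ with $J\subsetneq J'\subseteq I$. If $J$ has level $i$ and is not retained, then $R_k>r^i$ for all $k\in J$. Finally, let $\Sigma_I(\xi)$ be the sum of $\xi_J$ over the blocks $J$ of level $i$ which are retained in $I$.

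\begin{proposition}\label{Moment}
Let $\xi$ be a block variable of level $i\ge i_*$ and let $I$ be a block of level $j\ge i$. Then
$$\E\Big[\big(\Sigma_I(\xi)-4r\cdot r^{j-i}\,\E\xi\big)_+^2\Big]\le(4r)^{j-i}\,\E\xi^2.$$
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{Moment}]
Denote the positive part by $V_I$. It is a bounded function of $(Z_k:k\in I)$. Markov's inequality gives $\p(V_I>0)\le\delta$, and therefore $(\E V_I)^2\le\delta\,\E V_I^2$. The case $j=i$ is trivial. For $j>i$ let $I_1,\dots,I_r$ be the children of $I$ from left to right. The variables $V_{I_c}$ have a common second moment $m_2$, and
$$V_I\le\1{I\text{ is not bad}}\sum_{c=1}^rV_{I_c}.$$
By induction it suffices to show that $\E V_I^2\le4rm_2$.

Let $c'\ge c+2$. The child $I_{c+1}$ has length $l=r^{j-1}\ge2q$ and contains $l-q\ge l/2$ pairs $(k,k+q)$. If $I$ is not bad, at most $\theta|I|=l/8$ points are marked in $I$. Then at least half of these pairs contain no such point. Thus
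$$\1{I\text{ is not bad}}\le\frac{2}{l-q}\sum_{k:\ k,\,k+q\in I_{c+1}}\1{u_k^I\le\delta}\1{v_{k+q}^I\le\delta}.$$
Put $f=V_{I_c}\1{u_k^I\le\delta}$ and $g=V_{I_{c'}}\1{v_{k+q}^I\le\delta}$. The variable $f$ is measurable for the $\sigma$-algebra which defines $u_k^I$. So $\E[u_kf^2]=\E[u_k^If^2]\le\delta m_2$, and likewise $\E[v_{k+q}g^2]\le\delta m_2$. By \eqref{EqCov},
$$\E[fg]\le\E f\,\E g+\delta m_2\le2\delta m_2.$$
It follows that $\E[V_{I_c}V_{I_{c'}}\1{I\text{ is not bad}}]\le4\delta m_2$. There are fewer than $3r$ ordered pairs with $|c-c'|\le1$, and each contributes at most $m_2$. Altogether $\E V_I^2\le(3r+4\delta r^2)m_2=4rm_2$.
\end{proof}

\begin{corollary}\label{Bounded}
For every $\epsilon>0$ there is a constant $C$ with the following property. If $\zeta$ is a block variable of level $i\ge i_*$ with values in $[0,1]$ and $I$ is a block of level $j\ge i$, then
$$\p\Big(\Big|r^{i-j}\sum_{J\subseteq I}\zeta_J-\E\zeta\Big|>\epsilon+\pi_i(I)\Big)\le C(4/r)^{j-i}.$$
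\end{corollary}

\begin{proof}[Proof of Corollary~\ref{Bounded}]
If $J'$ is the $l$-th block after $J$, then $|\Cov(\zeta_J,\zeta_{J'})|\le4\alpha(l)$. By Chebyshev's inequality there is an $\ell$, independent of $i$ and $\zeta$, such that the average of $r^\ell$ consecutive $\zeta_J$ deviates from $\E\zeta$ by more than $\epsilon/3$ with probability at most $\epsilon/(12r)$. The indicator $\iota$ of such a deviation is a block variable of level $i+\ell$.

By enlarging $C$ we may assume that $j\ge i+\ell$. Put $N=r^{j-i-\ell}$. The absolute value in the statement is at most $\epsilon/3+\Sigma_I(\iota)/N+\pi_i(I)$. Since $4r\,\E\iota\le\epsilon/3$, Proposition~\ref{Moment} gives $\p(\Sigma_I(\iota)>2\epsilon N/3)\le9\epsilon^{-2}(4/r)^{j-i-\ell}$.
\end{proof}

We now bring in the geometry. Assume (S) and (H). Up to a $\mu$-null set, $S$ is a countable union of Borel sets $G$ of the following kind. There are integers $r\ge16$, $D$ and $j_0$ such that, with $\rho_j\coloneqq h_{r^j}$,
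\begin{align}\label{EqG}
F_x(2h)\le DF_x(h),\qquad r^{j+1}F_x(\rho_{j+1})\ge16\,r^jF_x(\rho_j),\qquad r^jF_x(\rho_j)\ge16^j/D
\end{align}
for all $x\in G$, $h>0$ and $j\ge j_0$. We fix one such $G$ and use its $r$ in the constructions above.

A ball of radius $\lambda h$ contains at most $C(\lambda,D)$ points of $G$ with mutual distances greater than $h$. Indeed, the balls of radius $h/2$ around finitely many such points are disjoint. If the one around $z$ has the smallest measure, their number is at most $F_z((2\lambda+1)h)/F_z(h/2)$. We call this the \emph{packing bound}.

For $j\ge j_0$ let $N_j$ be a maximal subset of $G$ with mutual distances greater than $\rho_j$. For $z\in N_j$ put
$$w_j(z)\coloneqq F_z(\rho_j),\qquad Q_j(z)\coloneqq B(z,3\rho_j).$$
The balls $B(z,\rho_j/2)$ are disjoint, so $\sum_zw_j(z)\le D$ and $N_j$ is finite. By the packing bound, no point lies in more than $C$ of the sets $Q_j(z)$, $z\in N_j$.

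Suppose that a random set $\cE_I\subseteq N_j$ is given for each block $I$ of sufficiently large level $j$. We call this family \emph{thin} if
$$\sum_j\ \sup_{I\text{ of level }j}\ \sum_{z\in N_j}w_j(z)\,\p(z\in\cE_I)<\infty.$$

Next we define the filling scheme. Fix an integer $L\ge\max(i_*,j_0)$. For each block $I$ of level $i\ge L$ and each $k\in I$ we define a pending mass $a_k^I$ and a withdrawn mass $e_k^I$. For a Borel set $B$ we write $a^I(B)=\sum_{k\in I}a_k^I\1{X_k\in B}$, and we define $e^I(B)$ in the same way.

At level $L$ put $e_k^I=W_k\wedge L$ and $a_k^I=(W_k-L)_+$. At a level $i>L$ start with $e_k^I=0$ and $a_k^I=a_k^J$, where $J$ is the child of $I$ which contains $k$. Then proceed as follows.
\begin{itemize}
\item If $I$ is bad, reset $a_k^I=W_k$ for all $k\in I$.
\item If $I$ is calm, go through the points $z\in N_i$ in a fixed order. For each $z$ move the amount $\min\{a^I(Q_i(z)),\,r^iw_i(z)\}$ from $a^I$ to $e^I$, taking the same proportion of every $a_k^I$ with $X_k\in Q_i(z)$.
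\item Otherwise change nothing.
\end{itemize}
Then $e_i(B)\coloneqq(e^J(B):J\text{ of level }i)$ is a block variable of level $i$. For every block $I$ of level $j\ge L$,
\begin{align}\label{EqDecomposition}
\sum_{k\in I}W_k\1{X_k\in B}=a^I(B)+\sum_{i=L}^j\Sigma_I(e_i(B)).
\end{align}
This is clear for $j=L$. For a bad block of higher level the last sum vanishes and $a_k^I=W_k$. For any other block it follows by adding the identities of the children.

We need the following measures on $S$, where $J$ is any block of level $i$:
\begin{gather*}
\nu(B)\coloneqq\E[W_0\1{X_0\in B}],\qquad \nu_i(B)\coloneqq r^{-i}\,\E[e^J(B)],\\
\nu'(B)\coloneqq\E\big[\big(W_0-(W_0\wedge L)\1{R_0\le r^L}\big)\1{X_0\in B}\big].
\end{gather*}
They are absolutely continuous with respect to $\mu$. Put
$$\eta_L\coloneqq\E[(W_0-L)_+]+2\,\E[\chi_0\1{R_0>r^L}].$$
Then $\nu'(S)\le\eta_L$, and $\eta_L\to0$ as $L\to\infty$.

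The next proposition controls all terms in \eqref{EqDecomposition} except the one with $i=L$. It is the step which makes a mixing rate unnecessary.

\begin{proposition}\label{Remainder}
We have $\sum_{i>L}\nu_i(S)\le\eta_L$. Moreover, for every $\epsilon>0$ there is a thin family $(\cE_I')$ such that
$$0\le r^{-j}\Big(\sum_{k\in I}W_k\1{X_k\in B}-\Sigma_I(e_L(B))\Big)\le\epsilon w_j(z)+4r\sum_{i>L}\nu_i(Q_j(z))$$
whenever $I$ is a calm block of level $j>L$, $z\in N_j\setminus\cE_I'$ and $B\subseteq Q_j(z)$ is a Borel set.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{Remainder}]
Fix a block $I$ of level $j>L$. For the first claim we consider only blocks in $I$ of level greater than $L$. Follow the blocks which contain a given $k\in I$ in increasing order. Let $U_k$ be the number of bad ones which are followed by a calm one before any further bad one. Mass is withdrawn only in calm blocks and restored only in bad blocks. So the total mass withdrawn at $k$ on the levels $L+1,\dots,j$ is at most $(W_k-L)_++W_kU_k$.

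Let $\cB_1$ be the family of maximal bad blocks in $I$. Given $\cB_g$, let $\cC_g$ be the family of maximal calm blocks inside members of $\cB_g$. Let $\cB_{g+1}$ be the family of maximal bad blocks inside members of $\cC_g$. Then $k$ is covered by each of $\cB_1,\dots,\cB_{U_k}$. Put $s_g=\sum_{J\in\cB_g}\chi(J)$. The superadditivity of $\chi$ gives
$$s_{g+1}\le\sum_{J\in\cC_g}\chi(J)\le\frac\theta2\sum_{J\in\cC_g}|J|\le\frac\theta2\sum_{J\in\cB_g}|J|\le\frac{s_g}2.$$
Consequently,
$$\sum_{k\in I}W_kU_k\le\sum_gs_g\le2s_1\le2\sum_{k\in I}\chi_k\1{R_k>r^L}.$$
We take expectations and divide by $r^j$. This yields $\sum_{i=L+1}^j\nu_i(S)\le\eta_L$, which is the first claim.

For the second claim let $z\in N_j$, and let $J$ be a block of level $i$ with $L<i\le j$. A point $y\in N_i$ can withdraw mass from $Q_j(z)$ only if $d(y,z)\le6\rho_i$. For these $y$ the disjoint balls $B(y,\rho_i/2)$ lie in $B(z,8\rho_i)$. Hence \eqref{EqG} gives
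$$e^J(Q_j(z))\le r^iD\,F_z(8\rho_i)\le D^4r^iF_z(\rho_i)\le D^4\,16^{i-j}\,r^jw_j(z).$$
Put $V_{i,z}=\big(\Sigma_I(e_i(Q_j(z)))-4r\cdot r^j\nu_i(Q_j(z))\big)_+$. We apply Proposition~\ref{Moment} and use $\E\xi^2\le\|\xi\|_\infty\E\xi$. This shows that
$$\E V_{i,z}^2\le D^4\,4^{i-j}\,r^{2j}\,w_j(z)\,\nu_i(Q_j(z)).$$
By the Cauchy--Schwarz inequality, $(\sum_iV_{i,z})^2\le2\sum_i2^{j-i}V_{i,z}^2$. Since the sets $Q_j(z)$ have bounded overlap, we obtain
\begin{align}\label{EqThin1}
\sum_{z\in N_j}w_j(z)\,\p\Big(\sum_{i=L+1}^jV_{i,z}>\epsilon r^jw_j(z)\Big)\le C\epsilon^{-2}\sum_{i=L+1}^j2^{i-j}\nu_i(S).
\end{align}
If $I$ is calm and $a^I(Q_j(z))>0$, then $z$ has withdrawn the full amount $r^jw_j(z)$ in $I$. Therefore
\begin{align}\label{EqThin2}
\sum_{z\in N_j}w_j(z)\,\p\big(I\text{ is calm},\ a^I(Q_j(z))>0\big)\le r^{-j}\,\E[e^I(S)]=\nu_j(S).
\end{align}
Let $\cE_I'$ consist of those $z$ for which the event in \eqref{EqThin1} or the event in \eqref{EqThin2} occurs. By the first claim both bounds are summable over $j$, so this family is thin. The asserted inequality now follows from \eqref{EqDecomposition}, all of whose terms are non-negative and increase with $B$.
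\end{proof}

It remains to treat the term with $i=L$. Put $m(j)\coloneqq j-\lfloor j/\log_2r\rfloor$. Then $m(j)\to\infty$, $r^{j-m(j)}\le2^j$, and $j-m(j)$ grows linearly.

\begin{proposition}\label{MainTerm}
For $z\in N_j$ let $\cT_j(z)$ be a collection of Borel subsets of $Q_j(z)$, whose cardinality is bounded uniformly in $j$ and $z$. For every $\epsilon>0$ there are a number $\pi^*>0$ and a thin family $(\cE_I'')$ such that
$$\big|r^{-j}\Sigma_I(e_L(B))-\nu(B)\big|\le\epsilon w_j(z)+\nu'(B)$$
whenever $I$ has a sufficiently large level $j$, $\pi_{m(j)}(I)\le\pi^*$, $z\in N_j\setminus\cE_I''$ and $B\in\cT_j(z)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{MainTerm}]
Write $m=m(j)\ge L$, $w=w_j(z)$, $\xi=e_L(B)$ and $\Lambda=4rLD^2$. Since $\mu(B)\le D^2w$, we have $\E\xi\le r^LLD^2w$ and $\E\xi^2\le Cw$. For blocks $J$ of level $m$ we decompose
$$\Sigma_J(\xi)=\Lambda r^mw\,\zeta_J+V_J,\qquad V_J\coloneqq(\Sigma_J(\xi)-\Lambda r^mw)_+.$$
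Then $\zeta$ is a block variable of level $m$ with values in $[0,1]$. Proposition~\ref{Moment} and \eqref{EqG} imply
\begin{align}\label{EqExcess}
\Big(\frac{\E V_J}{r^mw}\Big)^2\le\frac{C4^m}{r^mw}\le\frac{C4^j2^j}{r^jw}\le C2^{-j}.
\end{align}
A block of level $L$ is retained if it contains a $k$ with $R_k\le r^L$. So $0\le\nu(B)-r^{-m}\E\Sigma_J(\xi)\le\nu'(B)$, and thus
\begin{align}\label{EqMean}
|\Lambda w\,\E\zeta-\nu(B)|\le\nu'(B)+C2^{-j/2}w.
\end{align}
The variable $\Sigma_I(\xi)$ is the sum of $\Sigma_J(\xi)$ over the blocks $J$ of level $m$ which are retained in $I$. Hence
\begin{align}\label{EqFluctuation}
\big|r^{-j}\Sigma_I(\xi)-\Lambda w\,\E\zeta\big|\le\Lambda w\,\pi_m(I)+r^{-j}\sum_{J\subseteq I}V_J+\Lambda w\Big|r^{m-j}\sum_{J\subseteq I}\zeta_J-\E\zeta\Big|.
\end{align}
Let $\cE_I''$ consist of those $z$ for which some $B\in\cT_j(z)$ satisfies
$$r^{-j}\sum_{J\subseteq I}V_J>\frac{\epsilon w}4\qquad\text{or}\qquad\Big|r^{m-j}\sum_{J\subseteq I}\zeta_J-\E\zeta\Big|>\frac{\epsilon}{4\Lambda}+\pi_m(I).$$
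By \eqref{EqExcess} and Corollary~\ref{Bounded}, $\p(z\in\cE_I'')\le C2^{-j/2}+C(4/r)^{j-m}$. Since $\sum_zw_j(z)\le D$, the family is thin. With $\pi^*=\epsilon/(8\Lambda)$ the claim follows from \eqref{EqMean} and \eqref{EqFluctuation}.
\end{proof}

We come to the main result.

\begin{theorem}\label{StrongLaw}
Let $(X,Y)$ be stationary and $\alpha$-mixing with $\E|Y_0|<\infty$, and assume \textup{(S)} and \textup{(H)}. Then $A_n(X_t)\to\psi(X_t)$ $a.s.$ for every $t\in\Z$. Moreover, $A_n(x)\to\psi(x)$ $a.s.$ for $\mu$-almost every $x$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{StrongLaw}]
It suffices to treat $t=0$. Indeed, by \eqref{EqStable} this case applies to the process shifted by $t$ with the bandwidths $h_n'=h_{\max(n+t,1)}$. This gives the claim for the sum over $t<k\le n$. The $|t|$ terms by which this sum differs from the one in \eqref{EqAverage} are negligible, because $nF_x(h_n)\to\infty$ almost everywhere.

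It also suffices to consider $x\in G$ and $X_0\in G$ for one set $G$ as in \eqref{EqG}. After splitting $Y$ into its positive and negative parts and rescaling, we may assume that $Y_k=W_k\ge0$ and $\E W_0\le\theta/8$. Then $\psi=d\nu/d\mu$.

\emph{Step 1: finitely many balls.} Fix an integer $M\ge3$. We assign to the level $j$ the sample sizes $n$ with $Mr^j\le n<Mr^{j+1}$. By (H) there is a $c=c(M)\in(0,1]$ such that $c\rho_j\le h_n\le\rho_j$ for these $n$.

Put $\lambda=c/(3M)$, and let $N_j'$ be a maximal subset of $G$ with mutual distances greater than $\lambda\rho_j$. Let $\cT_j(z)$ consist of the balls contained in $Q_j(z)$ whose center is in $N_j'$ and whose radius is a multiple of $\lambda\rho_j$ not exceeding $2\rho_j$. By the packing bound these collections have uniformly bounded cardinality.

For $x\in G$ choose $z_j(x)\in N_j$ within distance $\rho_j$ of $x$. Then
$$B(x,2\rho_j)\subseteq Q_j(z_j(x))\subseteq B(x,4\rho_j)\quad\text{and}\quad w_j(z_j(x))\le DF_x(\rho_j).$$
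Some point of $N_j'$ lies within distance $\lambda\rho_j\le h_n/(3M)$ of $x$. Hence there are balls $B^-,B^+\in\cT_j(z_j(x))$ around this point with
\begin{align}\label{EqBalls}
B(x,(1-1/M)h_n)\subseteq B^-\subseteq B(x,h_n)\subseteq B^+\subseteq B(x,(1+1/M)h_n).
\end{align}

\emph{Step 2: a single block.} Let $\epsilon>0$ and choose $L$ with $(4r+1)\eta_L\le\epsilon^2$. The measure $\sigma=\nu'+4r\sum_{i>L}\nu_i$ has mass at most $\epsilon^2$, so $\mu(d\sigma/d\mu\ge\epsilon)\le\epsilon$. By Proposition~\ref{Differentiation} there are a Borel set $G_\epsilon\subseteq G$ with $\mu(G\setminus G_\epsilon)\le2\epsilon$ and an index $j_1$ such that
$$\sigma(B(x,4\rho_j))\le\epsilon F_x(4\rho_j)\quad\text{for all }x\in G_\epsilon\text{ and }j\ge j_1.$$
Apply Propositions~\ref{Remainder} and~\ref{MainTerm}, put $\cE_I=\cE_I'\cup\cE_I''$ and enlarge $j_1$ if necessary. Let $I$ be a calm block of level $j\ge j_1$ with $\pi_{m(j)}(I)\le\pi^*$. Let $x\in G_\epsilon$ with $z=z_j(x)\notin\cE_I$. Then, for all $B\in\cT_j(z)$ and all $n$ assigned to the level $j$,
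\begin{align}\label{EqBlock}
\Big|r^{-j}\sum_{k\in I}W_k\1{X_k\in B}-\nu(B)\Big|\le2\epsilon w_j(z)+\sigma(Q_j(z))\le C_M\,\epsilon\,F_x(h_n).
\end{align}
Here $C_M$ depends only on $D$ and $c$, and not on $\epsilon$.

\emph{Step 3: shifted samples.} Let $\Omega_j(x)$ be the event that, for all $n$ assigned to the level $j$,
\begin{align}\label{EqSandwich}
\begin{split}
A_n(x)&\ge\Big(1-\frac2M\Big)\Big(\frac{\nu(B(x,(1-1/M)h_n))}{F_x(h_n)}-C_M\epsilon\Big),\\
A_n(x)&\le\Big(1+\frac2M\Big)\Big(\frac{\nu(B(x,(1+1/M)h_n))}{F_x(h_n)}+C_M\epsilon\Big).
\end{split}
\end{align}
Let $H_j$ be the event that every interval $I\subseteq(-r^j,(Mr+1)r^j]$ of length $r^j$ satisfies $\sum_{k\in I}\chi_k\le\theta r^j/2$ and $\pi_{m(j)}(I)\le\pi^*$. Almost surely $H_j$ occurs for all large $j$. To see this, apply the ergodic theorem to $\chi_k$ and to $\mathbbm 1\{R_k>r^i\}$, where $i$ is fixed with $\p(R_0>r^i)<\pi^*$.

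Let $\cE_j$ be the union of $\cE_I$ over the $Mr+1$ blocks of level $j$ in $(0,(Mr+1)r^j]$. Put $\Delta_j=\sum_{z\in\cE_j}w_j(z)$. By thinness, $\sum_j\E\Delta_j<\infty$. We claim that for all $\omega$, $j\ge j_1$, $x\in G_\epsilon$ and $0\le s\le r^j$,
\begin{align}\label{EqImplication}
T^s\omega\in H_j\setminus\Omega_j(x)\quad\Longrightarrow\quad x\in\bigcup_{z\in\cE_j(\omega)}B(z,\rho_j).
\end{align}
Suppose that $T^s\omega\in H_j$ and $z_j(x)\notin\cE_j(\omega)$. Then \eqref{EqBlock} holds at $\omega$ for each of the $Mr+1$ blocks. The interval $(s,s+n]$ contains at least $nr^{-j}-2$ of these blocks and is covered by at most $nr^{-j}+2$ of them. Since $W_k\ge0$ and $nr^{-j}\ge M$, the inclusions \eqref{EqBalls} give $T^s\omega\in\Omega_j(x)$. This proves \eqref{EqImplication}.

\emph{Step 4: fixed points and the sample point.} With $s=0$ in \eqref{EqImplication} we get
$$\int_{G_\epsilon}\p(H_j\setminus\Omega_j(x))\,\mu(dx)\le\E\Delta_j.$$
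Hence, for almost every $x\in G_\epsilon$, almost surely $\Omega_j(x)$ occurs for all large $j$.

For the sample point fix $i\ge i_*$, and let $\Gamma_j=(H_j\setminus\Omega_j(X_0))\cap\{X_0\in G_\epsilon,\ R_0\le r^i\}$. We average over the shifts $s=1,\dots,r^j$. By stationarity and \eqref{EqImplication},
$$\p(\Gamma_j)\le r^{-j}\,\E\Big[\sum_{z\in\cE_j}\ \sum_{s=1}^{r^j}\1{X_s\in B(z,\rho_j),\ R_s\le r^i}\Big].$$
For each $z\in N_j$ and $j\ge i$, the inner sum is at most $\Sigma_{(0,r^j]}(\xi)$, where $\xi_J=\#\{k\in J:X_k\in B(z,\rho_j)\}$ has level $i$. By Proposition~\ref{Moment} this is at most $4r\cdot r^jw_j(z)+V_z$, where $V_z\ge0$ and $\E V_z^2\le C(4r)^jw_j(z)$. By \eqref{EqG}, $\E V_z\le C2^{-j}r^jw_j(z)$. Therefore
$$\p(\Gamma_j)\le4r\,\E\Delta_j+r^{-j}\sum_{z\in N_j}\E V_z\le4r\,\E\Delta_j+C2^{-j},$$
which is summable. We apply the Borel--Cantelli lemma and let $i\to\infty$. Almost surely on $\{X_0\in G_\epsilon\}$, the event $\Omega_j(X_0)$ occurs for all large $j$.

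\emph{Step 5: the limit.} Take $\epsilon=2^{-l}$. Almost every $x\in G$ lies in $G_{2^{-l}}$ for all large $l$, and it satisfies $\nu(B(x,h))/F_x(h)\to\psi(x)$ as $h\downarrow0$. Thus \eqref{EqSandwich} gives, almost surely,
$$\limsup_{n\to\infty}A_n(x)\le\Big(1+\frac2M\Big)\psi(x)\limsup_{h\downarrow0}\frac{F_x((1+1/M)h)}{F_x(h)},$$
together with the corresponding lower bound. This holds for almost every $x\in G$, and for $x=X_0$ on $\{X_0\in G\}$. Letting $M\to\infty$ and using (S) completes the proof.
\end{proof}

\section{An application to dynamic forecasts in the kernel regression model}\label{Section_Application}

Consider the model $Y_k=\psi(X_k)+\epsilon_k$ with $\E[\epsilon_k|X_k]=0$. The errors need not be martingale differences, and $\psi$ is merely measurable. Let $K\ge0$ be continuous on $[0,1]$ and zero on $(1,\infty)$, with $K(0)>0$. This allows both $K(1)>0$, as in \cite{ferraty2007}, and $K(1)=0$. With the convention $0/0=0$, the estimator is
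$$\hat\psi_n(x)=\frac{\sum_{k=1}^nY_k\,K(d(X_k,x)/h_n)}{\sum_{k=1}^nK(d(X_k,x)/h_n)}.$$
We fix a rational $s_0\in(0,1]$ such that $K\ge K(0)/2$ on $[0,s_0]$.

\begin{theorem}\label{Forecast}
Let $(X,Y)$ be stationary and $\alpha$-mixing with $\E|Y_0|<\infty$, and assume \textup{(S)} and \textup{(H)}.
\begin{itemize}
\item[(i)] $\hat\psi_n(X_t)\to\psi(X_t)$ $a.s.$ for every $t\in\Z$, and $\hat\psi_n(x)\to\psi(x)$ $a.s.$ for $\mu$-almost every $x$.
\item[(ii)] The one-step forecast error $\hat\psi_n(X_{n+1})-\psi(X_{n+1})$ tends to zero in probability. If $Y$ is bounded, then also $N^{-1}\sum_{n=1}^N|\hat\psi_n(X_{n+1})-\psi(X_{n+1})|\to0$ $a.s.$
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Forecast}]
By \eqref{EqStable}, Theorem~\ref{StrongLaw} applies to the responses $Y$, $|Y|$ and $1$ with the bandwidths $sh_n$, for all rational $s>0$. Let $x$ be $X_t$ or a fixed point outside a $\mu$-null set. Almost surely,
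$$\frac1{nF_x(h_n)}\sum_{k=1}^n(Y_k-\psi(x))\,\tilde K(d(X_k,x)/h_n)\to0$$
for every linear combination $\tilde K$ of indicators of intervals $[0,s]$ with rational $s\in(0,1]$. Such functions approximate $K$ uniformly, and the local averages of $|Y_k|+|\psi(x)|$ stay bounded. So the same limit holds for $K$. The denominator of $\hat\psi_n(x)$, divided by $nF_x(h_n)$, has a lower limit of at least $\frac12K(0)\liminf_nF_x(s_0h_n)/F_x(h_n)>0$. This proves (i).

The time-reversed process is also $\alpha$-mixing. Let $g_n$ be the absolute error at $X_0$ of the estimator based on $Z_{-n},\dots,Z_{-1}$. Then $g_n\to0$ $a.s.$ by (i), and $|\hat\psi_n(X_{n+1})-\psi(X_{n+1})|=g_n\circ T^{n+1}$. This gives the convergence in probability. If $Y$ is bounded, the ergodic theorem bounds the upper limit of the Ces\`aro means by $\E[\sup_{n\ge n_0}g_n]$. This tends to zero as $n_0\to\infty$.
\end{proof}

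In Euclidean space the strong law also covers two other classical estimators.

\begin{corollary}\label{Euclid}
Let $(X,Y)$ be stationary and $\alpha$-mixing with $\E|Y_0|<\infty$, and let $X_0$ have a density $f$ on $\R^p$. Let $h_n=n^{-\gamma}$ with $0<\gamma p<1$.
\begin{itemize}
\item[(i)] If $\int K(|u|)\,du=1$, then $\hat f_n(x)=(nh_n^p)^{-1}\sum_{k=1}^nK(|X_k-x|/h_n)$ satisfies $\int|\hat f_n-f|\,dx\to0$ $a.s.$
\item[(ii)] The average of the $Y_k$ over the $\lceil nh_n^p\rceil$ nearest neighbors of $x$ among $X_1,\dots,X_n$, with ties broken arbitrarily, converges $a.s.$ to $\psi(x)$. This holds for $x=X_t$ and for $\mu$-almost every $x$.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{Euclid}]
Let $c_p$ be the volume of the unit ball. For $x$ as in the previous proof and rational $s>0$, the number of sample points in $B(x,sh_n)$ is asymptotic to $f(x)c_ps^p\,nh_n^p$. Approximating $K$ as before, we get $\hat f_n(x)\to f(x)$. By Fubini's theorem and dominated convergence, $\int|\hat f_n-f|=2\int(f-\hat f_n)_+\to0$ $a.s.$

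For (ii) we may assume that $Y\ge0$. Choose rational $s_1,s_2$ with $f(x)c_ps_1^p<1<f(x)c_ps_2^p$. Eventually the neighbors include all sample points in $B(x,s_1h_n)$ and lie in $B(x,s_2h_n)$. So all limit points of their average lie between $f(x)c_ps_1^p\psi(x)$ and $f(x)c_ps_2^p\psi(x)$. Let $s_2-s_1\to0$.
\end{proof}

Part (i) uses the mixing assumption only through the conclusion of Theorem~\ref{StrongLaw}. Hence, by \cite{adams1998}, that theorem is false for general ergodic processes. Our last result shows that the growth condition in (H) is exact among monotone bandwidths.

\begin{theorem}\label{Necessity}
Let $S=\R^p$ and $t\in\Z$. Let $h_n$ be non-increasing with limit $0$, and let $\kappa_n\coloneqq nh_n^p$ be non-decreasing with limit $\infty$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\liminf_n\kappa_{bn}/\kappa_n>1$ for some integer $b\ge2$.
\item[(b)] $\hat\psi_n(X_t)\to\psi(X_t)$ $a.s.$ for every stationary $\alpha$-mixing process such that $X_0$ has a density and $\E|Y_0|<\infty$.
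\item[(c)] $\hat\psi_n(X_t)\to0$ $a.s.$ for every stationary $\beta$-mixing process such that $(X_0,Y_0)$ is uniform on $[0,1]^p\times\{-1,1\}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Necessity}]
The monotonicity of $\kappa_n$ gives $h_{2n}\ge2^{-1/p}h_n$. So (a) implies (H) for every density, and (b) follows from Theorem~\ref{Forecast}. Clearly (b) implies (c).

Assume that (a) fails, and put $b_l=\lceil\exp(2^l)\rceil$ for $l\ge1$. We can choose $n_l$ such that $h_{n_l}\le1$, $\kappa_{b_ln_l}\le2\kappa_{n_l}$ and $n_{l+1}>b_ln_l$, and such that the integers $m_l=\lceil\kappa_{n_l}\rceil\ge2$ are strictly increasing. Note that $m_l\le n_l$.

Let $\tau$ equal $m_l$ with probability $2^{-l}/m_l$, and let it equal $1$ otherwise. Then $\E\tau\le2$. Divide $\Z$ into segments by a stationary renewal process with this length distribution. On each segment let $(X_k,Y_k)$ be constant, and let the values on different segments be independent and uniform on $[0,1]^p\times\{-1,1\}$. Together with the remaining length of the current segment, this is a stationary aperiodic Harris recurrent Markov chain. It is therefore $\beta$-mixing, see \citet[Section 3]{bradley2005}.

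Put $x=X_t$, and let $S_0$ be the right endpoint of the segment which contains $\max(t,0)$. Denote the lengths, values and right endpoints of the subsequent segments by $\tau_i$, $(X_i',Y_i')$ and $S_i$, $i\ge1$. Let $\cF_i$ be generated by the process and the renewals up to time $S_i$.

We consider only indices $i$ with $n_l\le i\le b_ln_l$ for some $l=l(i)$. Let $E_i$ be the event that
\begin{itemize}
\item $\tau_i=m_l$ and $|X_i'-x|\le s_0h_{4i}$, and
\item $Y_i'$ is the sign of $\sum_{k=1}^{S_{i-1}}Y_kK(|X_k-x|/h_{S_{i-1}+m_l})$, where the sign of $0$ is $1$.
\end{itemize}
Since $h_{4i}^p\ge\kappa_{n_l}/(4i)\ge m_l/(8i)$, there is a constant $c>0$ with $\p(E_i|\cF_{i-1})\ge q_i\coloneqq c\,2^{-l}/i$. By the choice of $b_l$ we have $\sum_iq_i=\infty$.

To control the denominator put $D_i=\sum_{1\le i'<i}\tau_{i'}\1{|X_{i'}'-x|\le h_i}$. Then $\E D_i\le2^{p+1}\kappa_i\le2^{p+2}m_l$. For $\Lambda>0$ and $N\ge n_1$, Markov's inequality gives
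$$\p\Big(\sum_{i\le N}q_i\1{D_i>\Lambda m_{l(i)}}\ge\frac12\sum_{i\le N}q_i\Big)\le\frac{2^{p+3}}{\Lambda}.$$
By Fatou's lemma, $\sum_iq_i\1{D_i\le\Lambda m_{l(i)}}=\infty$ with probability at least $1-2^{p+3}/\Lambda$. The variable $D_i$ is $\cF_{i-1}$-measurable. So L\'evy's conditional Borel--Cantelli lemma shows that $E_i\cap\{D_i\le\Lambda m_{l(i)}\}$ occurs infinitely often with at least this probability.

Almost surely $S_{i-1}\le3i$ for all large $i$. On $E_i$ the sample size $n=S_i$ then satisfies $i\le n\le4i$. If also $D_i\le\Lambda m_l$, then
$$|\hat\psi_n(x)|\ge\frac{m_lK(0)/2}{\|K\|_\infty\,(S_0+\Lambda m_l+m_l)},$$
and the right-hand side has a positive limit as $l\to\infty$. Letting $\Lambda\to\infty$, we obtain $\limsup_n|\hat\psi_n(X_t)|>0$ $a.s.$ Hence (c)~fails.
\end{proof}

\appendix
\section{Appendix}

A state on a real space $L^\infty$ is a positive linear functional $\varphi$ with $\varphi(1)=1$. Part (i) below is Grothendieck's theorem, with the real Grothendieck constant bounded by $2$, see \citet[Section 2]{pisier2012}. Part (ii) is the decomposition of \cite{yosida1952} into a countably additive and a purely finitely additive part.

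\begin{proposition}\label{Grothendieck}
\textup{(i)} For every bounded bilinear form $\Phi$ on $L^\infty(\cF)\times L^\infty(\cG)$ there are states $\varphi_1,\varphi_2$ such that $|\Phi(f,g)|\le2\|\Phi\|\,\varphi_1(f^2)^{1/2}\varphi_2(g^2)^{1/2}$ for all $f,g$.

\textup{(ii)} For every state $\varphi$ on $L^\infty(\cF)$ there are an $\cF$-measurable $u'\ge0$ with $\E u'\le1$ and events $A_l\in\cF$ with $\p(A_l)\to1$ such that $\varphi(f\mathbbm 1_{A_l})=\E[u'f\mathbbm 1_{A_l}]$ for all $f$ and $l$.
\end{proposition}

\begin{proposition}[{\citealp[Section 3.4]{heinonen2015}}]\label{Differentiation}
Let $\mu$ be a Borel probability measure on a separable metric space with $\limsup_{h\downarrow0}F_x(2h)/F_x(h)<\infty$ for $\mu$-almost every $x$. Then every finite measure $\sigma\ll\mu$ satisfies
$$\lim_{h\downarrow0}\frac{\sigma(B(x,h))}{F_x(h)}=\frac{d\sigma}{d\mu}(x)\quad\text{for $\mu$-almost every }x.$$
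\end{proposition}

\end{document}
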